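# Conservation of the Double-Descent Peak in Heterogeneous Feature-Subsampled Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging linear predictors built on different numbers of features has been proposed as a tuning-free substitute for ridge regularization. We determine how far it can suppress double descent, working at zero ridge in the Gaussian model of Ruben and Pehlevan. Under mild regularity conditions, no choice of ensemble size, feature subsets or fixed averaging weights removes the peak. If each member has of order $n$ features and the labels are noisy, then with probability close to one the learning curve reaches an error of order $n$, as it does for a single predictor. In a homogeneous ensemble, the noise error at the threshold has exactly the law it has for one member. In a heterogeneous ensemble, the peak splits into a Poisson process of spikes, whose limiting heights add up, in law, to the peak of one member. Heterogeneity does make the spikes unpredictable: of order $\sqrt n$ distinct sizes are necessary and sufficient to keep the error bounded in probability at each prescribed sample size. Finally, the median of three predictors of well-separated sizes has no divergent peak.

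## 1 Introduction

Averaging is a standard remedy for unstable predictors. Unregularized least squares is most unstable at its interpolation threshold, where the number of examples equals the number of features and the test error has its double-descent peak [2, 3]. Many studies have found that ensembling suppresses this peak [4, 5, 6].

Ruben and Pehlevan [1] proposed a version of this remedy that requires no knowledge of the task or the sample size. They give the members different numbers of features, so that the members reach their thresholds at different times. Their evidence consists of replica calculations at small positive ridge and of classification experiments with majority voting.

Here we ask whether such an ensemble can dispense with the ridge. Expected errors cannot decide this, because they are infinite at the threshold of any member, however small its weight. We therefore study the learning curve that is realized as examples arrive. Section 2 shows that every averaging ensemble retains a peak of full order. Section 3 finds the law of this peak for heterogeneous ensembles. Sections 4 and 5 identify what heterogeneity does achieve.

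Our contributions are as follows:

- We prove that the peak has the same order for all regular ensembles, uniformly in the number of members, their weights and their overlaps (Proposition 1).
- We find the distribution of the peak at both extremes of heterogeneity and show that its total height is conserved (Propositions 2 and 3).
- We show that, with $k$ members, the best error level that can be guaranteed at every prescribed sample size is of order $1+n/k^2$ (Proposition 4).
- We show that replacing the average by a median removes the divergence at all thresholds at once (Proposition 5).

**Related works:** Precise risk formulas are known for ensembles built on random features [5, 6, 7] and on subsampled or sketched data [8, 9, 10, 11]. They concern positive ridge or sample sizes away from the threshold. Letting $k\to\infty$ in these formulas removes the divergence. Our results show that this limit does not describe the threshold itself, for any $k$.

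The closest works to our question, after [1], are those of Ando and Komaki [12] and of Chen, Jiang and Zhang [13], who compute limiting risks for averages of minimum-norm fits. The latter treat nested models whose aspect ratios differ from one. They observe that equal weights leave a reduced peak, and they propose weights that depend on the sample size. For a single predictor, finite-sample risks and heavy tails are studied in [14, 15]. To our knowledge, no earlier result controls the maximum of an ensemble's realized learning curve.

Our proofs draw on two identities from other fields. One is the theorem of Pillai and Meng [16] on dependent Gaussian ratios, conjectured by Drton and Xiao [17]. The other is the multidimensional Boole identity of Aomoto and Forrester [18].

## 2 Realized Learning Curves of Ridgeless Ensembles

### 2.1 Problem Setup

We use the model of [1], with zero ridge and general averaging weights. Examples arrive as an i.i.d. stream. Each has features $\psi\sim\mathcal N(0,\Sigma_s)$ in $\mathbb R^M$, feature noise $\sigma\sim\mathcal N(0,\Sigma_0)$, label noise $\epsilon\sim\mathcal N(0,\zeta^2)$ and readout noises $\xi_r\sim\mathcal N(0,\eta_r^2)$, all independent. Its label is $y=w^*\cdot\psi/\sqrt M+\epsilon$.

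Member $r\in\{1,\dots,k\}$ has a mask $A_r\in\mathbb R^{N_r\times M}$ and sees $\phi_r=A_r(\psi+\sigma)/\sqrt{N_r}$. We assume that the covariance $\tilde\Sigma_r$ of $\phi_r$ is invertible. Let $\hat w_r$ be the minimum-norm least-squares fit of $y-\xi_r$ on $\phi_r$, using the first $P$ examples. The predictions and the generalization error are

$$f_r=\hat w_r\cdot\phi_r+\xi_r,\qquad f=\sum_{r=1}^k a_rf_r,\qquad E_g(P)=\mathbb E_{\rm test}\Big(f-\frac{w^*\cdot\psi}{\sqrt M}\Big)^2 .$$

The weights $a_r$ are positive and sum to one; in [1] they equal $1/k$. The masks and weights depend neither on the data nor on $P$. We measure heterogeneity by

$$m(N)=\sum_{r:\,N_r=N}a_r,\qquad m_*=\max_N m(N).$$

Let $\beta_r$ be the population regression coefficient of $y-\xi_r$ on $\phi_r$, and let $\tau_r^2$ be the residual variance. This variance includes the noises and the signal lost by subsampling.

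For an integer $n\ge100$ and $\kappa\ge1$, call the ensemble **$(n,\kappa)$-regular** if every member satisfies:

1. $n\le N_r\le\kappa n$;
2. the $\lceil n/2\rceil$-th largest eigenvalue of $\tilde\Sigma_r$ is at most $\kappa\lambda_{\min}(\tilde\Sigma_r)$;
3. $\tau_r^2\le\kappa$ and $\lambda_{\min}(\tilde\Sigma_r)|\beta_r|^2\le\kappa$.

Condition 2 allows well-conditioned covariances, the equicorrelated covariances of [1], and power-law spectra. Condition 3 holds, for example, when $y-\xi_r$ has variance at most $\kappa$. Nothing is assumed about $k$ or about the relation between different members.

Throughout, $C$ and $c$ denote positive constants that depend only on $\kappa$. Chi variables that appear in the same formula are independent.

### 2.2 Main Result

Define the normalized height of the realized learning curve by

$$H=\sup_{P\ge n}\frac{E_g(P)}{P}.$$

A single predictor with $N$ features has error of order $N$ at $P=N$. A family of ensembles that lowered the order of the peak would have $H\to0$ in probability.

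**Proposition 1.** *For every $\kappa\ge1$ and $\alpha>0$ there is $\delta>0$ such that, for all $n$, every $(n,\kappa)$-regular ensemble satisfies*

$$\mathbb P\big(\delta\zeta^2\le H\le1/\delta\big)\ge1-\alpha .$$

*Proof.* Let $Y_P$ be the sensitivity to the newest label of the members with exactly $P$ features. We show that the $Y_P$ are independent and that

$$\sum_PY_P^2\overset{d}{=}\frac1{\chi_1^2}$$

for every ensemble. This identity forces a large contribution at some threshold. The main difficulty is to show that the other members cannot cancel it. The full argument is in Appendices A–E. ∎

Three remarks clarify the scope.

*Remark 1.* The bound is uniform in $k$. It covers, for instance, the average over all feature subsets with sizes between $n$ and $2n$.

*Remark 2.* Explicit label noise is not essential. For the random teacher of Proposition 2 in [1], the lower bound persists at $\zeta=0$ when the fractions $N_r/M$ are bounded away from one. Appendix E gives the statement and proof.

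*Remark 3.* If $M$ features are divided among $k$ members, then $n$ is of order $M/k$ and the peak does shrink with $k$. Up to constants, it shrinks only as much as it would for one such member on its own.

### 2.3 Homogeneous Ensembles

When all sizes agree there is an exact statement, which needs no regularity assumption.

**Proposition 2.** *Suppose that $N_r=N$ for all $r$. For any $k$, masks, weights and covariances, $E_g(N)$ stochastically dominates $\zeta^2\chi_N^2/\chi_1^2$. The two laws are equal when $w^*=0$ and all $\eta_r=0$.*

*Proof.* Conditioning on all examples but one reduces the claim to the Pillai–Meng theorem. See Appendix C. ∎

This is the law of the noise error for $k=1$. At the threshold, homogeneous averaging gives no reduction in the error caused by label noise.

## 3 Heterogeneity splits the peak and conserves its total height

At the opposite extreme, each threshold carries only a small weight. Let $H=H_1\ge H_2\ge\cdots$ be the values $E_g(P)/P$, $P\ge n$, in decreasing order. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

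**Proposition 3.** *Consider $(n,\kappa)$-regular ensembles with $\kappa$ fixed and $n\to\infty$. Suppose that*

- *$m_*\to0$;*
- *the total weight of the members that share their size with another member tends to zero;*
- *$\sum_ra_r\tau_r\to\tau>0$.*

*Then, for every fixed $j$,*

$$(H_1,\dots,H_j)\ \xrightarrow{d}\ \frac{2\tau^2}{\pi}\big(\Gamma_1^{-2},\dots,\Gamma_j^{-2}\big).$$

*In particular, $\mathbb P(H\le t)\to\exp\big(-\tau\sqrt{2/(\pi t)}\big)$ for $t>0$. The limiting heights satisfy*

$$\sum_{j\ge1}\frac{2\tau^2}{\pi\Gamma_j^2}\ \overset{d}{=}\ \frac{\tau^2}{\chi_1^2}. \tag{1}$$

*Proof.* Given the preceding examples, the residual of a member at its threshold has an explicit law. A martingale argument then gives the Poisson limit. See Appendix F. ∎

The right side of (1) is the limit law of $E_g(N)/N$ for one predictor with residual variance $\tau^2$. Heterogeneity thus divides the peak into pieces, and the largest piece is comparable to the whole. The median of $\tau^2/\chi_1^2$ is about $2.20\,\tau^2$. The limiting median of $H$ is $2\tau^2/(\pi\log^22)\approx1.33\,\tau^2$.

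The limit is the same for disjoint, overlapping and nested feature subsets. The teacher, the correlations and the three kinds of noise enter only through $\tau$.

## 4 Protecting a prescribed sample size takes $\sqrt n$ distinct sizes

The spikes of Proposition 3 occur at random sample sizes, so a sample size chosen in advance may avoid them. The next result determines how much heterogeneity this requires.

**Proposition 4.** *Consider an $(n,\kappa)$-regular ensemble.*

*(a) At any $P$ with $m(P)=m_*$,*

$$\mathbb P\big(E_g(P)\ge c\,\zeta^2\,n\,m_*^2\big)\ge c .$$

*(b) Suppose that $k\le n$, $a_r=1/k$ and $N_r=n+(r-1)\lfloor n/k\rfloor$. Then, for every $P\ge n$ and $t\ge1$,*

$$\mathbb P\big(E_g(P)>t\,(1+n/k^2)\big)\le C/\sqrt t .$$

*Proof.* See Appendix G. ∎

An ensemble with $k$ distinct sizes has $m_*\ge1/k$. Hence, for fixed $\zeta>0$, the error can be bounded in probability uniformly in $n$ and $P$ only if $k\gtrsim\sqrt n$. By (b), that many sizes suffice, even for nested subsets. Under a feature budget $M\asymp kn$, the critical ensemble size is $k\asymp M^{1/3}$.

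## 5 A median removes the peak at all thresholds

Ruben and Pehlevan point out that a vote limits the influence of any one member. The analogue of a vote in regression is the median. Let $E_g^{\rm med}(P)$ be the generalization error of a weighted median of $f_1,\dots,f_k$.

**Proposition 5.** *Consider an $(n,\kappa)$-regular ensemble, and let $64/n\le\omega\le1$. Suppose that the members with sizes in any open interval of length $2\omega n$ have total weight at most $1/3$. Then*

$$\mathbb E\sup_{P\ge n}E_g^{\rm med}(P)\le C/\omega .$$

*Proof.* At every $P$, most of the weight belongs to members far from their thresholds. See Appendix H. A similar use of the median appears in [19]. ∎

Three equally weighted members of sizes $n$, $2n$ and $3n$ satisfy the hypothesis with $\omega=1/2$ when $n\ge128$. Their median has an error that stays bounded as $n$ grows, simultaneously for all $P\ge n$. By Proposition 1, no average achieves this with noisy labels, however many members it has.

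## 6 Conclusion

We have separated three effects of ensembling at zero ridge. Averaging members of equal size leaves the noise error at the threshold unchanged in law. Averaging members of different sizes protects any prescribed sample size once there are of order $\sqrt n$ sizes, but a peak of full order remains somewhere on the curve. Combining different sizes with a median removes the divergence.

The lower bounds concern Gaussian data, zero ridge and weights fixed in advance. They do not contradict the positive-ridge curves of [1], and they do not apply to weights chosen after the sample size is known [13]. It remains open whether the conservation law extends to nonlinear feature maps.

## References

[1] B. S. Ruben and C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *NeurIPS*, 2023. arXiv:2307.03176.

[2] M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS* 116, 2019.

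[3] P. Nakkiran. More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242.

[4] M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. *J. Stat. Mech.*, 023401, 2020.

[5] S. d'Ascoli, M. Refinetti, G. Biroli and F. Krzakala. Double trouble in double descent: Bias and variance(s) in the lazy regime. *ICML*, 2020.

[6] B. Adlam and J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.

[7] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro and F. Krzakala. Fluctuations, bias, variance & ensemble of learners: Exact asymptotics for convex losses in high-dimension. *ICML*, 2022.

[8] D. LeJeune, H. Javadi and R. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

[9] P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. *ICLR*, 2024.

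[10] M. Wu and Q. Sun. Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354.

[11] Y. Ma and Q. Sun. Feature bagging provides stability. arXiv:2607.26964.

[12] R. Ando and F. Komaki. On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.

[13] K. Chen, D. Jiang and X. Zhang. Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

[14] M. Belkin, D. Hsu and J. Xu. Two models of double descent for weak features. arXiv:1903.07571.

[15] Y. Zhu and Y. Lu. High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547.

[16] N. S. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and Lévy. *Ann. Statist.* 44, 2016. arXiv:1505.01957.

[17] M. Drton and H. Xiao. Wald tests of singular hypotheses. *Bernoulli* 22, 2016.

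[18] K. Aomoto and P. J. Forrester. On a Jacobian identity associated with real hyperplane arrangements. *Compositio Math.* 121, 2000.

[19] G. Ranade and A. Sahai. The fourth quadrant: A stylized view of benign misfitting. arXiv:2608.01032.

[20] E. J. G. Pitman and E. J. Williams. Cauchy-distributed functions of Cauchy variates. *Ann. Math. Statist.* 38, 1967.

[21] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

[22] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[23] R. Durrett and S. I. Resnick. Functional limit theorems for dependent variables. *Ann. Probab.* 6, 1978.

## A Notation and Tools

### A.1 Whitened coordinates

Encode an example, with all of its noises, as a standard Gaussian vector $z\in\mathbb R^D$. Let $Z_P$ have rows $z_1,\dots,z_P$, and let $\mathcal F_P$ be the $\sigma$-field they generate. Write $\phi_r=B_r^\top z$ and $y-\xi_r=t_r\cdot z$, and let $V_r$ be the range of $B_r$. Then $t_r=B_r\beta_r+e_r$, where $e_r\perp V_r$ and $|e_r|=\tau_r$. Define

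$$L_r(P)=B_r(Z_PB_r)^+,\qquad h_r(P)=t_r-L_r(P)Z_Pt_r .$$

Put $L=\sum_r a_rL_r$ and $h=\sum_r a_rh_r$. On a test example, $y-f_r=h_r\cdot z$. Therefore

$$E_g(P)=|h(P)|^2-\zeta^2=|v(P)-L(P)\boldsymbol\epsilon|^2. \tag{2}$$

The second form separates out the label-noise coordinate. Here $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_P)$, and the processes $v(\cdot)$ and $L(\cdot)$ are jointly independent of the label noises.

Call member $r$ *critical* at $P$ if $N_r=P$. Let $L^c(P)$ and $h^c(P)$ be the contributions of the critical members to $L(P)$ and $h(P)$.

The law of $Z_P$ is invariant under left rotations, so the law of $L(P)$ is invariant under right rotations. Hence, for a fixed unit vector $u$,

$$\mathbb E\big[|Lu|^2\,\big|\,\|L\|_F\big]=\frac{\|L\|_F^2}{P},\qquad \mathbb E\big[|Lu|^4\,\big|\,\|L\|_F\big]\le\frac{3\|L\|_F^4}{P^2}. \tag{3}$$

The same holds for $L^c$.

Let $u_P$ be the last basis vector of $\mathbb R^P$, and put $x=z_P$. There are $\mathcal F_{P-1}$-measurable $Q_r\succeq0$ and $c_r\ge0$ such that

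$$L_r(P)u_P=\frac{Q_rx}{q_r(x)},\qquad q_r(x)=c_r+x^\top Q_rx. \tag{4}$$

For $N_r<P$ this is the Sherman–Morrison formula, with $c_r=1$ and $Q_r=B_r(B_r^\top Z_{P-1}^\top Z_{P-1}B_r)^{-1}B_r^\top$. For $N_r\ge P$, take $c_r=0$ and $Q_r=B_r\Pi B_r^\top$, where $\Pi$ projects onto $\ker(Z_{P-1}B_r)$.

For a critical member, (4) reduces to $v_r/(v_r\cdot x)$, where the unit vector $v_r$ spans $V_r\cap\ker Z_{P-1}$.

### A.2 Gaussian identities

In this subsection the $a_r$ are any finitely many positive numbers.

**Lemma 1.** *Let $x$ be standard Gaussian and let $\theta$ be uniform on the circle.*

*(a) For nonzero vectors $v_r$, the norm $\big|\sum_r a_rv_r/(v_r\cdot x)\big|$ has the law of $(\sum_r a_r)/\chi_1$.*

*(b) For fixed angles $\theta_r$, the sum $\sum_r a_r\cot(\theta-\theta_r)$ is centered Cauchy with scale $\sum_r a_r$.*

*(c) For a vector $v$ and a matrix $A\ne0$, the norm $|v+Ax|$ stochastically dominates $|Ax|$, and $\mathbb P(|v+Ax|\le\delta\|A\|_F)\le2\delta$.*

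*Proof.* Part (a) is Theorem 2.2 of [16]. Part (b) is due to Pitman and Williams [20]; see Lemma 3.1 of [16]. The domination in (c) is Anderson's inequality [21]. Let $\lambda_i$ be the eigenvalues of $A^\top A/\|A\|_F^2$. They sum to one, so

$$\mathbb E\exp\Big(-\frac{|Ax|^2}{2\delta^2\|A\|_F^2}\Big)=\prod_i(1+\lambda_i/\delta^2)^{-1/2}\le\delta .$$

Markov's inequality finishes the proof. ∎

The next lemma is a Gaussian form of the Aomoto–Forrester identity [18]. We include a proof of the inequality that we need.

**Lemma 2.** *Let $\ell_r(x)=v_r\cdot x+b_r$ be nonconstant real affine functions on $\mathbb R^j$, and let $G(x)=\sum_r a_rv_r/\ell_r(x)$. For standard Gaussian $x$,*

$$\mathbb E\exp\big(x\cdot G(x)-\tfrac12|G(x)|^2\big)\le1 .$$

*Proof.* Define $T(x)=x-G(x)$ on the complement in $\mathbb C^j$ of the zero sets of the $\ell_r$. Put $J=\det T'$ and $\Theta(y)=\sum_{T(x)=y}1/J(x)$. We have

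$$\operatorname{Im}T(x)=\Big(I+\sum_r\frac{a_rv_rv_r^\top}{|\ell_r(x)|^2}\Big)\operatorname{Im}x ,$$

so real points have only real preimages. At real points, $J\ge1+a_r|v_r|^2/\ell_r^2$ for each $r$. The expectation in the lemma equals $\int\varphi(T(x))\,dx=\int\varphi\,\Theta$, where $\varphi$ is the Gaussian density. It suffices to prove $\Theta\le1$ on $\mathbb R^j$.

*The map $T$ is proper.* Suppose that $T(x_i)$ is bounded. Pass to a subsequence along which $\ell_r(x_i)\to0$ for $r$ in a set $\mathcal I$, while the other $|\ell_r(x_i)|$ are bounded below. Affine maps have closed range, so the $\ell_r$ with $r\in\mathcal I$ have a common zero $x_0$.

Let $\Pi$ project onto the span of $\{v_r:r\in\mathcal I\}$. Then $\Pi(x_i-x_0)\to0$. The formula for $T$ shows that $(I-\Pi)x_i$ is bounded. Thus $x_i$ is bounded, and so is $\sum_{r\in\mathcal I}a_rv_r/\ell_r(x_i)$. The bilinear product of this last vector with $\Pi(x_i-x_0)$ tends to zero, but it equals $\sum_{r\in\mathcal I}a_r$. Hence $\mathcal I$ is empty, which proves properness.

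*The function $\Theta$ is constant.* By properness, $T$ is a finite branched covering. The function $\Theta$ is rational, being the trace of $1/J$. For compact $K\subset\mathbb C^j$, Cauchy–Schwarz and a change of variables give

$$\int_K|\Theta|^2\le\deg T\cdot\operatorname{vol}(T^{-1}K)<\infty .$$

So $\Theta$ has no poles and is a polynomial. It is bounded by $\deg T$ on $\mathbb R^j$, so it is constant.

*The constant is at most one.* Take a real $y_0$ with all $v_r\cdot y_0\ne0$, and put $y=sy_0$. Fix $R>1$. A preimage of $y$ with $J\le R$ lies within a distance of $y$ that is bounded independently of $s$. For large $s$ it therefore lies in the same chamber of the hyperplane arrangement as $y$. On each chamber $T$ is injective, being the gradient of a strictly convex function. Hence $\Theta\le1+(\deg T)/R$. Let $R\to\infty$. ∎

## B Members Away from Their Thresholds

From now on, ensembles are $(n,\kappa)$-regular unless stated otherwise. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of the length of a random vector. Put

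$$D_r(P)=|h_r(P)-e_r|+\|L_r(P)\|_F .$$

**Lemma 3.** *Let $P\ge n$ and $d=|P-N_r|\ge1$. Suppose that $p=3/2$ or that $1\le p\le\min(d,n)/16$. Then, for each fixed unit vector $u$,*

$$\|L_r(P)u\|_p\le C/\sqrt d,\qquad \|D_r(P)\|_p\le C\sqrt{n/d}.$$

*Proof.* Drop the index $r$. Use the left singular vectors of $B$, in order of decreasing singular value, as coordinates on $V$. In these coordinates $Z_P$ restricts to a standard Gaussian matrix $X\in\mathbb R^{P\times N}$. Also $Z_Pe=\tau g$, with $g$ standard Gaussian and independent of $X$. Thus

$$h-e=-\tau Lg+b,\qquad b=B\beta-LZ_PB\beta .$$

Since $\|L\|_F\le C\,\mathbb E_g|Lg|$, it suffices to bound $Lu$, $Lg$ and $b$.

*Case $P>N$.* Here $L=X^+$ and $b=0$. The inverse Wishart law gives $|X^+g|\overset d=\chi_N/\chi_{d+1}$, and shows that $|X^+u|$ is stochastically at most $1/\chi_{d+1}$. The claims follow.

*Case $P<N$.* Here $|X^+g|\overset d=\chi_P/\chi_{d+1}$ and $|X^+u|\overset d=1/\chi_{d+1}$. We compare $L$ with $X^+$.

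For $w=B\beta'\in V$, put $|w|_*^2=\lambda_{\min}(\tilde\Sigma)|\beta'|^2$. Split $w=(w_1,w_2)$, where $w_1$ consists of the first $\lceil n/2\rceil-1$ coordinates. Condition 2 gives $|w_2|/\sqrt\kappa\le|w|_*\le|w|$. Let $s$ be the smallest singular value of the block of $X$ that acts on $w_1$. Then $s|w_1|\le|Xw|+\|X\||w_2|$, so

$$|w|\le\sqrt\kappa\,(1+\|X\|/s)\,|w|_*+|Xw|/s .$$

For $y\in\mathbb R^P$, the vector $Ly$ minimizes $|w|_*$ subject to $Xw=y$. Hence $|Ly|_*\le|X^+y|$. Also $|y|\le\|X\||X^+y|$. Further, $Xb=0$, and $|b|_*\le\sqrt\kappa$ by condition 3. With $K=2\sqrt\kappa(1+\|X\|/s)$ we obtain

$$|Ly|\le K|X^+y|,\qquad |b|\le K\sqrt\kappa .$$

Proposition A.3 of [22] gives $\mathbb P(\sqrt P/s\ge t)\le(2e/t)^{P/2}$ for $t\ge2e$. Together with Gaussian concentration of $\|X\|$, this yields $\|K\|_{P/8}\le C$.

Now apply Hölder's inequality. For $p=3/2$, use the $L^{12}$ norm of $K$ and the $L^{12/7}$ norm of the other factor. For the other values of $p$, use the $L^{2p}$ norm of both. Since $P,d\le\kappa n$, the claims follow. ∎

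**Lemma 4.** *For $t>0$,*

$$\mathbb P\Big(\sup_{P\ge n}\sum_{r:\,N_r\ne P}a_rD_r(P)>t\sqrt n\Big)\le Cm_*^{1/4}\big(t^{-3/2}+t^{-3}\big).$$

*Proof.* Split the sum according to whether $|P-N_r|<48$. For each part, use Minkowski's inequality, Markov's inequality and a union bound over $P$.

For the near part, Lemma 3 with $p=3/2$ gives the bound

$$Ct^{-3/2}\sum_P\Big(\sum_{|N-P|<48}m(N)\Big)^{3/2}\le Ct^{-3/2}\sqrt{m_*}.$$

For the far part, $p=3$ gives $Ct^{-3}\sum_Pb_P^3$, where

$$b_P=\sum_{N\ne P}m(N)\,|N-P|^{-1/2}. \tag{5}$$

Splitting (5) at $|N-P|=1/m_*$ gives $b_P\le5\sqrt{m_*}$. Jensen's inequality gives $\sum_Pb_P^{5/2}\le2\sum_{d\ge1}d^{-5/4}$. Hence $\sum_Pb_P^3\le Cm_*^{1/4}$. ∎

## C Members at Their Thresholds

### C.1 The exact conservation identity

Put $Y_P=|L^c(P)u_P|$ and $\Lambda_P=\|L^c(P)\|_F/\sqrt P$.

**Lemma 5.** *For every ensemble, regular or not, the $Y_P$ are independent, $Y_P\overset d=m(P)/\chi_1$, and $\sum_PY_P^2\overset d=1/\chi_1^2$. Moreover,*

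$$\mathbb P\big(\max_P\Lambda_P\le\delta\big)\le C\sqrt\delta .$$

*Proof.* By (4) and Lemma 1(a), the conditional law of $Y_P$ given $\mathcal F_{P-1}$ is that of $m(P)/\chi_1$. Since $Y_P$ is $\mathcal F_P$-measurable, the $Y_P$ are independent. For $t\ge0$ we have $\mathbb Ee^{-t^2Y_P^2/2}=e^{-tm(P)}$. The product over $P$ is $e^{-t}$, which identifies the law of the sum.

By (3) and the Paley–Zygmund inequality, $\mathbb P(Y_P\ge\Lambda_P/2\mid\Lambda_P)\ge3/16$. Hence $\mathbb P(\Lambda_P>t)\le Cm(P)/t$. Using (3) again,

$$\mathbb E\big[Y_P^2;\Lambda_P\le\delta\big]=\mathbb E\big[\Lambda_P^2;\Lambda_P\le\delta\big]\le Cm(P)\delta .$$

It follows that

$$\mathbb P\big(\max_P\Lambda_P\le\delta\big)\le\mathbb P\Big(\sum_PY_P^2\le\sqrt\delta\Big)+\mathbb P\Big(\sum_PY_P^2\mathbf 1_{\Lambda_P\le\delta}>\sqrt\delta\Big)\le C\sqrt\delta .\qquad∎$$

*Proof of Proposition 2.* At $P=N$ we have $L=L^c$. By Lemma 5 and rotation invariance, $|Lu|\overset d=1/\chi_1$ for every unit vector $u$. Hence $|L\boldsymbol\epsilon|^2\overset d=\zeta^2\chi_N^2/\chi_1^2$. Now use (2) and Lemma 1(c). If $w^*=0$ and all $\eta_r=0$, then $v(N)=0$ in (2), so the laws are equal. ∎

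### C.2 The residual of a critical member

Fix a member $r$ and write $N=N_r$. If $\tau_r=0$, then $h_r(N)=0$ and the member can be ignored in what follows. So assume $\tau_r>0$.

The vector $h_r(N)$ is the unique point of $(e_r+V_r)\cap\ker Z_N$. The set $(e_r+V_r)\cap\ker Z_{N-1}$ is a line with direction $v_r$. Let $h_r^\perp$ be its point of smallest norm. Then

$$h_r(N)=h_r^\perp-v_r\frac{h_r^\perp\cdot z_N}{v_r\cdot z_N},\qquad h_r^\perp\perp v_r . \tag{6}$$

For $0\le P\le N$, let $s_P$ be the squared length of the projection of $e_r/\tau_r$ onto $(V_r\oplus\mathbb Re_r)\cap\ker Z_P$. The vector $h_r^\perp$ is the shortest vector of this subspace, at $P=N-1$, whose inner product with $e_r/\tau_r$ is $\tau_r$. Therefore $|h_r^\perp|=\tau_r/\sqrt{s_{N-1}}$.

Each new example cuts the subspace by a uniformly random hyperplane. Hence, for $P'<P$,

$$s_P/s_{P'}\ \text{ is independent of }\mathcal F_{P'}\text{ and has law }\ \mathrm{Beta}\Big(\frac{N+1-P}2,\frac{P-P'}2\Big). \tag{7}$$

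Since $s_0=1$, this gives

$$\|h_r^\perp\|_{3/2}\le C\tau_r\sqrt{N_r}. \tag{8}$$

**Lemma 6.** *For all $P$ and $t>0$, we have $\mathbb P\big(|h^c(P)|>t\sqrt n\big)\le Cm(P)/t$.*

*Proof.* Represent $z_P$ as $x\cos\theta+x'\sin\theta$, where $x,x'$ are standard Gaussian, $\theta$ is uniform, and the three are independent of each other and of the past. For each critical member,

$$\frac{h_r^\perp\cdot z_P}{v_r\cdot z_P}=\mu_r+\mu_r'\cot(\theta-\theta_r),\qquad \mu_r^2+\mu_r'^2=\frac{(h_r^\perp\cdot x)^2+(h_r^\perp\cdot x')^2}{(v_r\cdot x)^2+(v_r\cdot x')^2}.$$

Here $\mu_r,\mu_r',\theta_r$ do not depend on $\theta$. By (8), $\mathbb E(|\mu_r|+|\mu_r'|)\le C\sqrt n$.

Let $z$ be a further independent standard Gaussian vector. By (6), $h^c\cdot z$ is a term independent of $\theta$ plus a linear combination of the functions $\cot(\theta-\theta_r)$. The absolute values of that term and of the coefficients have total expectation at most $Cm(P)\sqrt n$.

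Apply Lemma 1(b) separately to the positive and the negative coefficients, and Markov's inequality to the remaining term. This gives $\mathbb P(|h^c\cdot z|>t\sqrt n)\le Cm(P)/t$. Given $h^c$, the event $|h^c\cdot z|\ge|h^c|$ has probability greater than $0.3$. The lemma follows. ∎

## D The Other Members Cannot Cancel the Peak

When $m_*$ is small, Lemma 4 makes the noncritical members negligible. Otherwise they may contribute as much as the critical ones, and we need the following estimate.

**Lemma 7.** *For $P\ge n$ and $0<\delta\le1/2$,*

$$\mathbb P\big(|L(P)u_P|\le\delta^{60}\big)\le C\delta+\exp\big(4-m(P)/\delta\big).$$

*Proof.* Put $x=z_P$, and let $\sum'$ denote summation over the noncritical members. By (4), $L(P)u_P=G+R$, where

$$G=\sum_{r:\,N_r=P}\frac{a_rv_r}{v_r\cdot x},\qquad R={\sum_r}'\,a_r\frac{Q_rx}{q_r(x)}.$$

Note that $x\cdot G=m(P)$. Rescale each pair $(c_r,Q_r)$ so that $c_r+\operatorname{tr}Q_r=1$.

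We will find a subspace of bounded dimension such that $R$ is small outside it and almost points outward inside it. Lemma 2 then shows that $-G$ rarely has both properties.

*Step 1: $\mathbb Eq_r^{-3/4}\le C$ for each noncritical member.* Condition on $\mathcal F_{P-1}$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q_r$. If $\lambda_1\le1/4$, concavity of the logarithm gives

$$\mathbb E_x\,q_r^{-1}=\int_0^\infty e^{-tc_r}\prod_i(1+2t\lambda_i)^{-1/2}\,dt\le\int_0^\infty(1+t/2)^{-2}\,dt=2 .$$

If $\lambda_1>1/4$, write $q_r=\lambda_1(x_1^2+\rho^2)$, where $x_1$ is the coordinate along the top eigenvector and $\rho\ge0$ is independent of $x_1$. Then $|L_ru_P|\ge|x_1|/(x_1^2+\rho^2)$. For $\rho\le1$, the two quantities

$$\mathbb E_{x_1}(x_1^2+\rho^2)^{-3/4}\qquad\text{and}\qquad\mathbb E_{x_1}\Big(\frac{|x_1|}{x_1^2+\rho^2}\Big)^{3/2}$$

are both within constant factors of $\rho^{-1/2}$. For $\rho\ge1$, the first is at most one. In all cases,

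$$\mathbb E_x\,q_r^{-3/4}\le C\big(1+\mathbb E_x|L_ru_P|^{3/2}\big).$$

Take expectations and apply Lemma 3.

*Step 2: smoothing.* Put $\gamma=\delta^{20}$ and $S=\sum'a_rQ_r$, so that $\operatorname{tr}S\le1$. Let $W$ be the span of the eigenvectors of $S$ with eigenvalue greater than $\gamma^3$. This subspace is $\mathcal F_{P-1}$-measurable and has dimension at most $\gamma^{-3}$. Subscripts $W$ and $\perp$ denote projections onto $W$ and $W^\perp$. Define

$$\Psi(x)=\frac12{\sum_r}'a_r\log\big(\gamma+q_r(x)\big),\qquad\tilde R=\nabla\Psi={\sum_r}'a_r\frac{Q_rx}{\gamma+q_r(x)}.$$

For every vector $w$ we have $|w\cdot Q_rx|\le(w^\top Q_rw)^{1/2}q_r^{1/2}$. Also $\gamma/(\gamma+q)\le(\gamma/q)^{1/10}$. Therefore

$$|w\cdot(R-\tilde R)|\le\gamma^{1/10}{\sum_r}'a_r(w^\top Q_rw)^{1/2}q_r^{-3/5},\qquad|w\cdot\tilde R|\le\big(w^\top Sw/\gamma\big)^{1/2}.$$

Since $\operatorname{tr}Q_r\le1$, the variable $(x_W^\top Q_rx_W)^{1/2}$ has bounded fifth moment. Hölder's inequality with exponents $5$ and $5/4$, together with Step 1, gives

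$$\mathbb E|R-\tilde R|+\mathbb E|x_W\cdot(R-\tilde R)|\le C\delta^2 . \tag{9}$$

Taking $w\in W^\perp$ in the bound on $w\cdot\tilde R$ gives $|\tilde R_\perp|\le\gamma$.

*Step 3: $\tilde R$ almost points outward in $W$.* Condition on $\mathcal F_{P-1}$ and $x_W$. The sublevel sets of $q_r$ are symmetric and convex. Hence, for each level $t$, the probability that $q_r(sx_W+x_\perp)\le t$ is an even, log-concave function of $s$. It is therefore nonincreasing for $s\ge0$. Consequently,

$$\mathbb E_{x_\perp}[x_W\cdot\tilde R]=\frac d{ds}\Big|_{s=1}\mathbb E_{x_\perp}\Psi(sx_W+x_\perp)\ge0 .$$

Next,

$$\nabla^2\Psi={\sum_r}'a_r\Big(\frac{Q_r}{\gamma+q_r}-\frac{2Q_rxx^\top Q_r}{(\gamma+q_r)^2}\Big).$$

Since $Q_rxx^\top Q_r\preceq q_rQ_r$, this lies between $-S/\gamma$ and $S/\gamma$. So the gradient of $x_W\cdot\tilde R$ with respect to $x_\perp$ has squared length at most $\gamma\,x_W^\top Sx_W$. By the Gaussian Poincaré inequality, the conditional variance of $x_W\cdot\tilde R$ has mean at most $\gamma$. Chebyshev's inequality gives

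$$\mathbb P\big(x_W\cdot\tilde R<-\delta/2\big)\le4\gamma/\delta^2 .$$

*Step 4: conclusion.* Combine Steps 2 and 3 with Markov's inequality. Outside an event of probability $C\delta$,

$$|R_\perp|\le\delta,\qquad x_W\cdot R\ge-\delta,\qquad|x_W|\le\gamma^{-2}.$$

Suppose in addition that $|G+R|\le\gamma^3=\delta^{60}$. Then $|G_\perp|\le2\delta$ and $x_W\cdot G\le2\delta$. Since $x\cdot G=m(P)$, it follows that

$$\frac{x_\perp\cdot G_\perp}{\delta}-\frac{|G_\perp|^2}{2\delta^2}\ge\frac{m(P)}\delta-4 . \tag{10}$$

Given $\mathcal F_{P-1}$ and $x_W$, the map $x_\perp\mapsto G_\perp/\delta$ has the form required by Lemma 2. Members with $v_r\in W$ contribute zero to it. By Markov's inequality, (10) has probability at most $\exp(4-m(P)/\delta)$. ∎

## E Proof of Proposition 1

*Upper bound.* By (2),

$$\sqrt{E_g(P)}\le|h^c(P)|+\sqrt\kappa+\sum_{r:\,N_r\ne P}a_rD_r(P). \tag{11}$$

Sum Lemma 6 over $P$ and apply Lemma 4. This gives $\mathbb P(H>t^2)\le C/t$ for $t\ge1$.

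*Lower bound.* Let $P^*$ maximize $\|L(P)\|_F/\sqrt P$ among the thresholds $N_1,\dots,N_k$. We claim that for every $\alpha>0$ there is $\delta_0=\delta_0(\kappa,\alpha)>0$ such that

$$\mathbb P\big(\|L(P^*)\|_F\ge\delta_0\sqrt{P^*}\big)\ge1-2\alpha . \tag{12}$$

By Lemma 5, choose $\delta_1$ such that $\max_P\Lambda_P>2\delta_1$ with probability at least $1-\alpha$. By Lemma 4, choose $m_0>0$ such that, whenever $m_*\le m_0$,

$$\mathbb P\Big(\sup_{P\ge n}\|L(P)-L^c(P)\|_F>\delta_1\sqrt n\Big)\le\alpha .$$

If $m_*\le m_0$, then (12) holds with $\delta_1$ in place of $\delta_0$.

If $m_*>m_0$, take $P$ with $m(P)=m_*$. Lemma 7 gives $\delta_2=\delta_2(\kappa,\alpha)>0$ such that $|L(P)u_P|\ge\delta_2$ with probability at least $1-\alpha$. By (3), $|L(P)u_P|\le\|L(P)\|_F/\sqrt{\alpha P}$ with probability at least $1-\alpha$. Thus (12) holds in both cases with $\delta_0=\min(\delta_1,\delta_2\sqrt\alpha)$.

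The index $P^*$ is independent of the label noises. Condition on everything else and apply Lemma 1(c) to (2). With probability at least $1-4\alpha$,

$$E_g(P^*)\ge\alpha^2\delta_0^2\,\zeta^2P^* .$$

Rescaling $\alpha$ completes the proof. ∎

*The case of Remark 2.* In this paragraph only, $s$, $c$ and $\rho$ are the fixed parameters of [1]. Thus

$$\Sigma_s=s\big[(1-c)I+c\mathbf 1\mathbf 1^\top\big],\qquad w^*=\sqrt{1-\rho^2}\,\Pi w_0+\rho\mathbf 1,$$

where $w_0$ is standard Gaussian and $\Pi$ projects onto $\mathbf 1^\perp$. Assume that $\zeta_0^2=s(1-c)(1-\rho^2)>0$ and that $\max_rN_r/M$ is bounded away from one. We show that, at $\zeta=0$ and for large $n$, the lower bound holds with a constant multiple of $\zeta_0^2$ in place of $\zeta^2$. The probability now includes $w_0$.

The bound (12) does not involve the teacher. Regard $\Pi$ as a map into the $\psi$-coordinates of $\mathbb R^D$. Then $h(P)$ is affine in $w_0$, with linear part $\zeta_0M^{-1/2}(I-LZ_P)\Pi$. With probability tending to one, the $P$-th singular value of $Z_P\Pi$ is at least $c'\sqrt M$ for all $P\le\max_rN_r$, where $c'>0$ is fixed. The linear part then has Frobenius norm at least $\zeta_0(c'\|L\|_F-1)$. Apply Lemma 1(c) to $w_0$ at $P=P^*$. ∎

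## F Proof of Proposition 3

*Reduction to single members.* In this appendix, $r$ ranges over the members whose size is not shared and for which $\tau_r>0$. We still have $\sum_ra_r\tau_r\to\tau$. Put

$$X_r=a_r|h_r(N_r)|/\sqrt{N_r}.$$

Define $X(P)=X_r$ if $P=N_r$, and $X(P)=0$ otherwise. Apply Lemma 4, and sum Lemma 6 over the shared sizes. By (2), this gives

$$\sup_{P\ge n}\Big|\sqrt{E_g(P)/P}-X(P)\Big|\to0\quad\text{in probability}.$$

It therefore suffices to show that the points $X_r$ converge to a Poisson process on $(0,\infty]$ with intensity $\nu(t,\infty]=\tau\sqrt{2/\pi}\,/t$. The points of that process, in decreasing order, are $\tau\sqrt{2/\pi}\,/\Gamma_j$.

*Conditional tails.* Put $U_r=|h_r^\perp|/(\tau_r\sqrt{N_r})$, which is $\mathcal F_{N_r-1}$-measurable. By (6), $X_r=a_r\tau_rU_r/|\sin\theta_r|$, with $\theta_r$ uniform and independent of $\mathcal F_{N_r-1}$. Hence

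$$\mathbb P\big(X_r>t\mid\mathcal F_{N_r-1}\big)=\frac2\pi\arcsin\min\Big(1,\frac{a_r\tau_rU_r}t\Big). \tag{13}$$

By (8), $\sum_r\mathbb E(a_r\tau_rU_r)^{3/2}\le C\sqrt{m_*}$. So $\max_ra_r\tau_rU_r\to0$ in probability.

*A law of large numbers.* Fix $\ell\ge3$. With $N=N_r$, factor $U_r=U_r'U_r''$, where

$$U_r'=\Big(\frac{Ns_{N+1-\ell}}\ell\Big)^{-1/2},\qquad U_r''=\Big(\frac{\ell\,s_{N-1}}{s_{N+1-\ell}}\Big)^{-1/2}.$$

By (7), the two factors are independent. Uniformly in $r$,

$$\mathbb E|U_r'-1|\to\mathbb E\big|\sqrt\ell/\chi_\ell-1\big|\qquad(n\to\infty),$$

and the right side tends to zero as $\ell\to\infty$. The ratio in $U_r''$ has law $\mathrm{Beta}(1,(\ell-2)/2)$. So the law of $U_r''$ depends only on $\ell$, and its mean tends to $\sqrt{\pi/2}$ as $\ell\to\infty$.

The variable $U_r''$ is $\mathcal F_{N_r-1}$-measurable and independent of $\mathcal F_{N_r+1-\ell}$. The $U_r''$ whose sizes lie in one residue class modulo $\ell$ are therefore i.i.d. The weights $a_r\tau_r$ have bounded sum and vanishing maximum, so the weighted weak law of large numbers applies to each class. Letting $n\to\infty$ and then $\ell\to\infty$ gives

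$$\sum_ra_r\tau_rU_r\to\tau\sqrt{\pi/2}\quad\text{in probability}.$$

Thus the probabilities in (13) have sum tending to $\nu(t,\infty]$ and maximum tending to zero, both in probability.

*The Poisson limit.* We finish with a standard martingale argument, as in [23]. Let $\Phi\ge0$ be continuous on $(0,\infty]$ and vanish near zero. Put

$$p_r=\mathbb E\big[1-e^{-\Phi(X_r)}\mid\mathcal F_{N_r-1}\big].$$

Then $\max_rp_r\to0$ and $\sum_rp_r\to I_\Phi:=\int(1-e^{-\Phi})\,d\nu$, both in probability.

Order the members by size. The partial products of $e^{-\Phi(X_r)}/(1-p_r)$ form a martingale with mean one. Stop it just before $p_r$ exceeds $1/2$ or the running sum of the $p_r$ exceeds $I_\Phi+1$. This rule is predictable, makes the martingale bounded, and is triggered with probability tending to zero. Hence

$$\mathbb E\exp\Big(-\sum_r\Phi(X_r)\Big)\to e^{-I_\Phi},$$

which is the required convergence.

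*The total height.* For $t\ge0$,

$$\mathbb E\exp\Big(-\frac{t^2}2\sum_j\frac{2\tau^2}{\pi\Gamma_j^2}\Big)=\exp\Big(-\int_0^\infty\big(1-e^{-t^2\tau^2/(\pi u^2)}\big)\,du\Big)=e^{-t\tau}.$$

This is also the transform of $\tau^2/\chi_1^2$, which proves (1). ∎

## G Proof of Proposition 4

*Part (b).* The sizes are spaced at least $n/(2k)$ apart. Hence the sum (5) satisfies $b_P\le2/k+6/\sqrt n$. By Lemma 3, the last term of (11) has mean at most $C\sqrt n\,b_P\le C(1+\sqrt n/k)$. Apply Markov's inequality to that term, and Lemma 6 with $m(P)\le1/k$ to the first term.

*Part (a).* The weight $m_*$ may be much smaller than the contribution of the noncritical members. We separate the two contributions by a Fourier expansion.

Let $x,x'$ be independent standard Gaussian vectors, independent of $\mathcal F_{P-1}$. Put $x(\theta)=x\cos\theta+x'\sin\theta$ and

$$F_r(\theta)=\frac12\frac d{d\theta}\log q_r(x(\theta)),\qquad F=\sum_ra_rF_r .$$

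For each $\theta$, the pair $(x(\theta),\dot x(\theta))$ has the law of $(x,x')$. By (4), $F_r(\theta)\overset d=z\cdot L_ru_P$ and $F(\theta)\overset d=z\cdot Lu_P$, where $z$ is an independent standard Gaussian vector.

The function $q_r(x(\theta))$ is a nonnegative trigonometric polynomial with frequencies $0$ and $2$. It is therefore proportional to $|1-\rho_re^{2i(\theta-\theta_r)}|^2$ for some $\rho_r\in[0,1]$. For a critical member, $\rho_r=1$ and $F_r=\cot(\theta-\theta_r)$. For a noncritical member, $F_r$ is almost surely integrable by Lemma 3. So $\rho_r<1$ and

$$F_r(\theta)=2\sum_{j\ge1}\rho_r^j\sin\big(2j(\theta-\theta_r)\big).$$

Let $\tilde F_r$ be the part of this series with $j\ge3$. Let $\|\cdot\|_\circ$ be the $L^{3/2}$ norm with respect to uniform $\theta$. The leading Fourier coefficient gives $\rho_r\le\|F_r\|_\circ$, so $\|\tilde F_r\|_\circ\le5\|F_r\|_\circ$. If $\rho_r\le1/2$, we also have $\|\tilde F_r\|_\circ\le4\rho_r^3$. In all cases,

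$$\|\tilde F_r\|_\circ\le C\min\big(\|F_r\|_\circ,\|F_r\|_\circ^3\big).$$

Apply Lemma 3, with $p=3$ if $|P-N_r|\ge48$ and $p=3/2$ otherwise. This gives $\mathbb E\|\tilde F_r\|_\circ\le C|P-N_r|^{-3/2}$. Since $m(N)\le m_*$ for all $N$, we get $\mathbb E\sum'a_r\|\tilde F_r\|_\circ\le Cm_*$.

With probability at least $1/2$, we therefore have a decomposition

$$F/m_*=F^{(1)}+F^{(2)}+F^{(3)}$$

with the following properties under uniform $\theta$:

- $F^{(1)}$ is standard Cauchy, by Lemma 1(b);
- $F^{(2)}$ is a trigonometric polynomial of degree at most four;
- $\|F^{(3)}\|_\circ\le C_1$, where $C_1$ depends only on $\kappa$.

We claim that on this event $\mathbb P_\theta(|F|\ge m_*)\ge c$. By Bernstein's inequality, $|F^{(2)}|\ge\|F^{(2)}\|_\infty/2$ on a fraction at least $c_0=1/(8\pi)$ of the circle. Choose a constant $T\ge1$ with $1/T+(C_1/T)^{3/2}\le c_0/2$. Then $|F^{(1)}|$ and $|F^{(3)}|$ are both at most $T$ outside a fraction $c_0/2$.

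If $\|F^{(2)}\|_\infty\ge6T$, it follows that $|F|\ge m_*$ on a fraction at least $c_0/2$. Otherwise, for every $T'>0$,

$$\mathbb P_\theta(|F|\ge m_*)\ge\mathbb P_\theta\big(|F^{(1)}|\ge T'+6T+1\big)-(C_1/T')^{3/2}.$$

The Cauchy tail decays like $1/T'$, so the right side is positive for a large constant $T'$. This proves the claim.

Hence $\mathbb P(|z\cdot Lu_P|\ge m_*)\ge c$. By (3), $\mathbb P\big(|z\cdot Lu_P|>K\|L\|_F/\sqrt P\big)\le K^{-2}$ for every $K>0$. Taking $K$ to be a large constant and decreasing $c$ gives

$$\mathbb P\big(\|L\|_F\ge c\,m_*\sqrt P\big)\ge c .$$

Equation (2) and Lemma 1(c) complete the proof. ∎

## H Proof of Proposition 5

Fix a test example, and let $f^{\rm med}$ be the weighted median. Members of total weight at least $1/2$ satisfy $|y-f_r|\ge|y-f^{\rm med}|$. Among them, members of total weight at least $1/6$ also satisfy $|N_r-P|\ge\omega n$. Averaging over the test example gives

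$$E_g^{\rm med}(P)+\zeta^2\le6\sum_{r:\,|N_r-P|\ge\omega n}a_r|h_r(P)|^2 . \tag{14}$$

Let $D_r^*$ be the supremum of $D_r(P)$ over $P\ge n$ with $|N_r-P|\ge\omega n$. Apply Lemma 3 with $p=\omega n/16\ge4$:

$$\mathbb E(D_r^*)^p\le2\sum_{d\ge\omega n}\Big(\frac{C^2n}d\Big)^{p/2}\le2(1+16p)\Big(\frac{C^2}\omega\Big)^{p/2}.$$

Hence $\|D_r^*\|_2\le C/\sqrt\omega$. Each term of (14) satisfies $|h_r(P)|\le\sqrt\kappa+D_r^*$. Taking the supremum over $P$ and then the expectation proves the proposition. ∎
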